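\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\m}{\mathsf{m}}
\newcommand{\Ric}{\mathcal{R}}
\DeclareMathOperator{\diag}{diag}

\title{\bf On horizon length, terminal penalties, and the dimension of the
cost-to-go in linear-quadratic control with uncertain data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear-quadratic control is studied when an ergodic mode process selects the
problem data, at each time, from finitely many known alternatives. The
dynamics are non-singular and uniformly controllable, and the weights are
positive definite. A formula is obtained, to leading exponential order, for
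the number of candidate terminal penalties that a receding-horizon scheme of
given horizon needs to be nearly optimal with given probability. No other type
of controller needs fewer candidates, to this order. The formula involves only
the entropy rate of the modes and the closed-loop Lyapunov exponents. The same
analysis gives the dimension of the law of the Riccati solution, and the
threshold between singularity and absolute continuity, in every state
dimension. The upper bounds hold whenever the exponents exist. The matching
lower bounds and absolute continuity are proved for almost all data in two
settings. The first has arbitrary modes, with small independent time- and
mode-dependent perturbations of the state weights. The second has
$\ell$-periodic data near a nominal problem with generic closed-loop poles of
modulus below $2^{-1/(2\ell)}$; the time-invariant case $\ell=1$ is included.
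\end{abstract}

\section{Introduction}

The subject of this paper is the linear-quadratic (LQ) problem
\begin{align}\label{eq:lq}
\min_{u}\ \sum_{k\in\mathbb N_0} x_k'Q_kx_k+u_k'R_ku_k,
\qquad x_{k+1}=A_kx_k+B_ku_k,\quad x_0=\xi\in\mathbb R^n .
\end{align}
With $G_k:=B_kR_k^{-1}B_k'$, its Riccati operator is
\begin{align}\label{eq:ric}
\Ric_k(P):=Q_k+A_k'P(I+G_kP)^{-1}A_k .
\end{align}
Under the assumptions made below, $P_k=\Ric_k(P_{k+1})$ has exactly one bounded
positive definite solution. The least cost is $\xi'P_0\xi$, and the optimal
state obeys $x_{k+1}=F_kx_k$, where $F_k:=(I+G_kP_{k+1})^{-1}A_k$.

The matrix $P_k$ depends on all future data. A receding-horizon scheme reads
$T$ steps of data and represents the rest by a terminal penalty. Sun and
Cantoni~\cite{SC1} use lifting to quantify the contraction
of~\eqref{eq:ric}, which limits the effect of an incorrect penalty. Their
motivating problem is the design of the horizon and the penalty when the data
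are uncertain. Upper bounds on the loss of receding-horizon schemes are given
in~\cite{SC2,ZLL,Lin,Li,Shi}. They do not determine how much must be known
about the future of a given system. That depends on the size of the set over
which $P_k$ ranges as the future varies.

For stationary ergodic data, Bougerol~\cite{Bou} uses contraction to show that
the Riccati recursion has a unique stationary solution. The fractal nature of
its law is pointed out in~\cite{Cen,KSM}. For $n=1$, the operators are
M\"obius maps, and results on dimension and absolute continuity are
available~\cite{SSU,BPS,HS}. For $n\ge2$, they are in general neither affine
nor conformal. For affine contractions, the dimension is given by a formula of
Kaplan--Yorke type~\cite{KY}, for almost all translations when the norms are
below $1/2$, and almost surely under random
perturbations~\cite{Fal,Sol,JPS}. For smooth contractions, Feng and
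Simon~\cite{FS} prove that this formula is an upper bound. They obtain equality
under a transversality hypothesis, which they verify for certain triangular
families and for products of conformal systems. For independent matrix
products acting on flag spaces, exact dimensionality is proved in~\cite{LL},
and the projective plane is treated in~\cite{LPX}. No dimension formula for
matrix Riccati recursions appears to be known.

Here, the data at each time are one of $s$ known alternatives, selected by a
mode process with entropy rate $h>0$. Let $\lambda_1\le\dots\le\lambda_n$ be the
exponential decay rates of the optimal closed loop, and define
\begin{align}\label{eq:Psi}
\Psi(T,t):=\min_{k\in\mathbb N_0,\ k\ge T}\Big\{h(k-T)
+\sum_{1\le a\le b\le n}\big(t-(\lambda_a+\lambda_b)k\big)_+\Big\}.
\end{align}
Theorem~\ref{thm:design} states that, with horizon $T$, it is necessary and
sufficient to choose among $\exp(\Psi(T,t)+o(t))$ terminal penalties to have
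infinite-horizon loss at most $e^{-2t}$ with a given probability.
Theorem~\ref{thm:dim} states that the law of $P_0$ has dimension
$\lim_{t\to\infty}\Psi(0,t)/t$. The law is singular if
$h<(n+1)\sum_a\lambda_a$, and absolutely continuous if
$h>(n+1)\sum_a\lambda_a$.

These results require non-singular, uniformly controllable dynamics, positive
definite weights, and a totally ergodic mode process. The lower bounds and
absolute continuity cannot hold for all data, since the modes could coincide.
They are proved for almost all data in two settings. In the first, the modes
are arbitrary, and their state weights carry small independent time-varying
perturbations. In the second, the alternatives are $\ell$-periodic and close to
a nominal problem with generic closed-loop poles of modulus below
$2^{-1/(2\ell)}$. For $\ell=1$, this concerns the stationary law
of~\cite{Bou}.

The passage from a transversality estimate to a dimension formula
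follows~\cite{Fal,JPS,PS}. The new step is to establish such an estimate for
Riccati operators. Lifting shows that a composition of any length is affine
after a change of variable with uniformly bounded distortion. In the periodic
setting there is a further obstacle, absent for affine maps: the directions of
strong contraction move with the parameters, and for complex poles no uniform
bound on their speed is available. A monotonicity argument removes the need for
such a bound.

Section~\ref{sec:setup} contains the model and the consequences of lifting.
Transversality is the topic of Section~\ref{sec:trans}, and the two theorems
follow in Section~\ref{sec:main}. Sections~\ref{sec:ex} and~\ref{sec:con}
contain an example and closing remarks.

\paragraph*{Notation}
The real symmetric $n\times n$ matrices form the space $\mathbb S$, of
dimension $N:=n(n+1)/2$, and $\mathbb S_{++}$ is its positive definite cone.
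The symbols $|\cdot|$ and $\|\cdot\|$ are the Euclidean and induced norms, a
prime is transposition, and $y_+:=\max\{y,0\}$. For a sequence $\sigma$, the
word $\sigma_0\cdots\sigma_{k-1}$ is written $\sigma|k$, and $[w]$ is the set
of sequences that begin with the word $w$. The letter $C$ stands for a constant
that may change between occurrences. It never depends on a time index or on an
accuracy level.

\section{Riccati recursion with uncertain data}\label{sec:setup}

A \emph{table} specifies data $(A,B,Q,R)$ for each time $k\in\mathbb N_0$ and
each mode $i\in\{1,\dots,s\}$. The table is known. The data in~\eqref{eq:lq}
at time $k$ are its entry for the mode $\sigma_k$, and the sequence $\sigma$ is
random with law $\m$. The following two assumptions are in force throughout.

\begin{assumption}\label{asm:data}
The entries of the table lie in a compact set of data with $A$ non-singular and
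$Q,R$ positive definite. For some $d\in\mathbb N$, the $d$-step
controllability Gramians are bounded below by a positive multiple of $I$,
uniformly over starting times and mode sequences. For a family of tables, these
bounds are uniform over the family.
\end{assumption}

\begin{assumption}\label{asm:modes}
The law $\m$ is stationary, is ergodic for every power of the shift, and has
entropy rate $h>0$.
\end{assumption}

Non-degenerate independent identically distributed modes satisfy
Assumption~\ref{asm:modes}, as do stationary irreducible aperiodic Markov chains
with $s\ge2$. By the Shannon--McMillan--Breiman theorem, for almost every
$\sigma$,
\begin{align}\label{eq:smb}
\m[\sigma|k]=e^{-hk+o(k)} .
\end{align}

By~\cite[Theorem~1]{SC1} and compactness, $P_k(\sigma)$ is a uniform limit of
finite-horizon solutions. In particular, it is measurable in $\sigma$ and in the
table. Steering the state to zero in $d$ steps gives a constant $\varrho$ such
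that
\begin{align}\label{eq:deadbeat}
\Ric_k\circ\dots\circ\Ric_{k+d-1}(X)\preceq\varrho I
\quad\text{for all }X\succeq0 .
\end{align}
So all $P_k(\sigma)$ lie in one compact set
$\mathcal K\subset\mathbb S_{++}$, and the matrices $F_k^{\pm1}$ are bounded.

\begin{definition}
A table is \emph{regular}, with exponents $\lambda_1\le\dots\le\lambda_n$, if for
almost every $\sigma$ the singular values of $F_{k-1}\cdots F_0$ are
$e^{-\lambda_ak+o(k)}$, $a=1,\dots,n$.
\end{definition}

Periodic tables are regular, by the subadditive ergodic theorem applied to
exterior powers. Since $F_k'P_{k+1}F_k\preceq P_k-Q_k$, the exponents are
positive. For a regular table and almost every $\sigma$,
\begin{align}\label{eq:osel}
F_{k-1}\cdots F_0=\Xi_k\Lambda^k,\qquad \|\Xi_k^{\pm1}\|\le e^{o(k)},
\end{align}
where $\Lambda=\Lambda(\sigma)\in\mathbb S_{++}$ has eigenvalues
$e^{-\lambda_a}$. Indeed, by~\cite[Proposition~1.3]{Rue}, the $2k$-th root of the
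Gram matrix of the product converges to such a $\Lambda$, and the product
scales each eigenvector of $\Lambda$ at the rate of its eigenvalue. This
bounds $\Xi_k$, and $|\det\Xi_k|=e^{o(k)}$ then bounds the inverse.

Let a word $w$ specify the modes on $k$ consecutive steps, and let $\Ric_w$ be
the composition of the corresponding Riccati operators. Let $\Phi_w(X)$ map the
initial state to the final state along the optimal trajectory over these steps,
for terminal penalty $X$. It is a product of non-singular matrices.
By~\cite[Lemma~4 and Proposition~3]{SC1}, after a feedback transformation of the
stacked input, these steps form a one-step problem with data
$(\tilde A,\tilde B,\tilde Q,\tilde R)$, where $\tilde B$ is the
controllability matrix. With $\tilde G:=\tilde B\tilde R^{-1}\tilde B'$, this
gives
\begin{align}\label{eq:lift}
\Ric_w(X)=\tilde Q+\tilde A'X(I+\tilde GX)^{-1}\tilde A,\qquad
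\Phi_w(X)=(I+\tilde GX)^{-1}\tilde A .
\end{align}
Fix a reference matrix $\bar P\in\mathbb S_{++}$, and write
$\Phi_w:=\Phi_w(\bar P)$.

\begin{lemma}\label{lem:lin}
There is a matrix $H_w$ with $0\preceq H_w\preceq\bar P^{-1}$, determined by
$\bar P$ and the data on the steps of $w$, such that for $X\in\mathbb S_{++}$
and $E:=X-\bar P$,
\begin{align}
\Phi_w(X)&=(I+H_wE)^{-1}\Phi_w,\label{eq:linPhi}\\
\Ric_w(X)&=\Ric_w(\bar P)+\Phi_w'\,\psi_w(X)\,\Phi_w,
\qquad \psi_w(X):=E(I+H_wE)^{-1}.\label{eq:lin}
\end{align}
On $\mathcal K$, the matrices $(I+H_wE)^{\pm1}$ are bounded and $\psi_w$ is
bi-Lipschitz, with constants that depend only on $\mathcal K$ and $\bar P$.
\end{lemma}

Identity~\eqref{eq:lin} is a form of the classical formula for the difference
of two Riccati solutions. The point here is the uniformity in $w$. See
Appendix~\ref{app:lin} for the proof.

As in~\cite{SC2}, inputs are issued in stages of $d$ steps. A \emph{stage
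policy} at time $j$ is any map $x_j\mapsto(u_j,\dots,u_{j+d-1})$. Its
\emph{stage loss} under $\sigma$ is
\begin{align*}
\sup_{|x_j|=1}\Big\{\sum_{k=j}^{j+d-1}(x_k'Q_kx_k+u_k'R_ku_k)
+x_{j+d}'P_{j+d}(\sigma)x_{j+d}-x_j'P_j(\sigma)x_j\Big\}.
\end{align*}
The \emph{receding-horizon policy} with horizon $T\ge d$ and terminal penalty
$X$ returns the first $d$ optimal inputs of the $T$-step problem with that
penalty.

\begin{lemma}\label{lem:loss}
Let $\sigma$ and $\omega$ agree at times $j,\dots,j+T-1$, where $T\ge d$.
\begin{enumerate}
\item[(a)] If one stage policy at time $j$ has stage loss at most $\epsilon$
under both sequences, then $\|P_j(\sigma)-P_j(\omega)\|\le C\sqrt\epsilon$.
\item[(b)] Under $\sigma$, the receding-horizon policy with terminal penalty
$P_{j+T}(\omega)$ has stage loss at most $C\|P_j(\sigma)-P_j(\omega)\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lift the $d$ steps from time $j$, and put $X=P_{j+d}(\sigma)$ and
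$Y=P_{j+d}(\omega)$. By completion of squares, the expression in the stage loss
is the quadratic form of $\tilde R+\tilde B'X\tilde B$ at $\tilde u-K(X)x_j$.
Here $\tilde u$ is the transformed input, and
$K(X):=-(\tilde R+\tilde B'X\tilde B)^{-1}\tilde B'X\tilde A$. This form is
uniformly bounded and uniformly positive definite. The map $K$ is Lipschitz on
$\mathcal K$. So is its inverse, because
\begin{align*}
(\tilde A+\tilde BK(X))^{-1}=\tilde A^{-1}(I+\tilde GX),
\end{align*}
and $\tilde A^{\pm1}$, $\tilde G^{\pm1}$ are bounded under
Assumption~\ref{asm:data}. With Lemma~\ref{lem:lin}, it follows that
$\|K(X)-K(Y)\|$ and $\|P_j(\sigma)-P_j(\omega)\|$ are within constant factors of
each other. In (a), the triangle inequality gives
$\|K(X)-K(Y)\|\le C\sqrt\epsilon$. In (b), the policy is
$\tilde u=K(Y)x_j$. Both claims follow.
\end{proof}

\section{Transversality}\label{sec:trans}

The aim of this section is to show that different futures rarely give nearly
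equal cost-to-go matrices. If $\sigma$ and $\omega$ first differ at time $k$,
and $w=\sigma|k$, then by~\eqref{eq:lin},
\begin{align}\label{eq:Delta}
P_0(\sigma)-P_0(\omega)=\Phi_w'\Delta\Phi_w,\qquad
\Delta:=\psi_w(P_k(\sigma))-\psi_w(P_k(\omega)).
\end{align}
It is not enough for $\Delta$ to have a bounded density. It must have one in a
frame adapted to $\Phi_w$.

\begin{definition}\label{def:trans}
A family of tables, with probability measure $\mathbb P$, is \emph{transversal}
if there are $\bar P$, $C$ and $c_k=e^{o(k)}$ with the following property. For
all $\sigma,\omega$ that first differ at time $k$, there are at most $n!$
measurable matrix functions $U$ of the table, with $\|U^{\pm1}\|\le C$, such
that
\begin{enumerate}
\item[(i)] for each table, at least one $U$ gives a factorization
$\Phi_w=U\diag(\beta_1,\dots,\beta_n)W$, with all $\beta_a>0$ and
$\|W^{\pm1}\|\le C$;
\item[(ii)] for each $U$, the law of $U'\Delta U$ has a density on $\mathbb S$
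bounded by $c_k$.
\end{enumerate}
\end{definition}

The first family is a variant of the random perturbation model of~\cite{JPS},
with one perturbation for each time and mode.

\begin{proposition}\label{prop:tv}
Take any time-invariant table $(A^i,B^i,Q^i,R^i)_{i=1}^s$ that satisfies
Assumption~\ref{asm:data}. Replace the state weight of mode $i$ at time $k$ by
$Q^i+\delta_kZ_{k,i}$, where the $Z_{k,i}$ are independent and uniform on the
unit ball of $\mathbb S$. If $0<\delta_k\le\frac12\min_i\lambda_{\min}(Q^i)$ and
$\log\delta_k=o(k)$, then the resulting family is transversal. Moreover:
\begin{enumerate}
\item[(a)] if $\delta_k$ is constant, then almost every table is regular;
\item[(b)] the sequence $(\delta_k)$ can be chosen with arbitrarily small finite
sum, so that every table is regular and has the exponents of the unperturbed
table.
\end{enumerate}
\end{proposition}

\begin{proof}
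Take $\bar P=I$. Let $U$ range over the Gram--Schmidt frames of the columns of
$\Phi_w$, taken in each of the $n!$ orders. For the order given by column
pivoting, each row of the triangular factor is dominated in modulus by its
diagonal entry. Then $W$ is, up to a permutation, unit triangular with entries
of modulus at most one. This gives (i).

Now condition on all perturbations except $Z_{k,\sigma_k}$. This fixes $U$,
$\psi_w$ and $P_k(\omega)$, while $P_k(\sigma)$ is a fixed matrix plus
$\delta_kZ_{k,\sigma_k}$. Since $\psi_w$ is uniformly bi-Lipschitz and $U$ is
orthogonal, (ii) holds with $c_k=C\delta_k^{-N}$.

For (a), the modes and the perturbations together form a stationary ergodic
process, so the subadditive ergodic theorem and Fubini's theorem apply.
Part (b) is proved in Appendix~\ref{app:van}.
\end{proof}

In the second family, the same finitely many parameters act on both $\Phi_w$
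and $\Delta$.

\begin{proposition}\label{prop:per}
Take nominal data $(A,B,Q,R)$ with $A$ non-singular, $(A,B)$ controllable, and
$Q,R$ positive definite. Suppose that the eigenvalues of the optimal closed-loop
matrix $\bar F$ are simple, and that two of them have equal modulus only if
they are conjugate. Let $r_1$ be its spectral radius, and let $\ell\in\mathbb N$
satisfy
\begin{align}\label{eq:half}
\rho:=r_1^{2\ell}<1/2 .
\end{align}
Then the nominal data have a bounded neighbourhood $\mathcal U$, independent of
$s$, such that the $\ell$-periodic tables with entries in $\mathcal U$ satisfy
Assumption~\ref{asm:data} and form a transversal family under normalized
Lebesgue measure.
\end{proposition}

The proof occupies Appendix~\ref{app:per}.

\begin{remark}
The number $\rho$ is the spectral radius of the derivative of the $\ell$-fold
nominal Riccati operator at its fixed point. So~\eqref{eq:half} holds for all
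large $\ell$, and whenever the $\ell$-step contraction rate
in~\cite[Theorem~1]{SC1} is below $1/2$.
\end{remark}

The families in Propositions~\ref{prop:tv}(a), \ref{prop:tv}(b)
and~\ref{prop:per} are called \emph{admissible}. Each is transversal, and almost
all of its tables are regular.

Given a table and $\sigma$, let $\alpha_1,\dots,\alpha_n$ be the singular values
of $\Phi_{\sigma|k}$, and define
\begin{align*}
V_k(r)&:=\prod_{a\le b}\min\{1,\ r/(\alpha_a\alpha_b)\},\\
\nu_k(r)&:=\m\{\omega:\ \omega\text{ first differs from }\sigma\text{ at time }k,\
\|P_0(\omega)-P_0(\sigma)\|\le r\}.
\end{align*}

\begin{lemma}\label{lem:first}
For a transversal family, there are constants $\hat c_k=e^{o(k)}$ such that, for
all $\sigma$, $k$, and $r,v>0$,
\begin{align}\label{eq:first}
\int\nu_k(r)\,\mathbf 1\{V_k(r)\le v\}\,d\mathbb P\le\hat c_k\,v\,\m[\sigma|k].
\end{align}
\end{lemma}

\begin{proof}
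Fix $\omega$ that first differs from $\sigma$ at time $k$. Consider a table for
which $\|P_0(\sigma)-P_0(\omega)\|\le r$ and $V_k(r)\le v$, and take the
factorization in Definition~\ref{def:trans}(i). Up to order, the $\beta_a$ are
within constant factors of the $\alpha_a$, which lie in $[C^{-k},C^k]$. Round
each $\beta_a$ to an integer power $\hat\beta_a$ of $e$. There are at most
$C(k+1)^n$ possible outcomes. By~\eqref{eq:Delta} and the boundedness of
$\Delta$,
\begin{align*}
|(U'\Delta U)_{ab}|\le C\min\{1,\ r/(\hat\beta_a\hat\beta_b)\},\qquad a\le b.
\end{align*}
So $U'\Delta U$ lies in one of at most $C(k+1)^n$ fixed boxes of volume at most
$Cv$. By Definition~\ref{def:trans}(ii), these tables have probability at most
$C(k+1)^nc_kv$. Integrate over $\omega$.
\end{proof}

\begin{lemma}\label{lem:mass}
For almost every table in an admissible family, almost every $\sigma$, and every
$\gamma>0$, there is a constant $C$, depending on all three, such that for all
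$T\in\mathbb N_0$ and $t\ge0$,
\begin{align}\label{eq:mass}
\m\{\omega\in[\sigma|T]:\|P_0(\omega)-P_0(\sigma)\|\le e^{-t}\}
\le C\,\m[\sigma|T]\,e^{-\Psi(T,t)+\gamma(T+t)} .
\end{align}
\end{lemma}

\begin{proof}
Since $\Psi$ is $N$-Lipschitz in $t$, it suffices to treat integer $t$.
By~\eqref{eq:first}, the series
\begin{align*}
\sum_{k,t,i\in\mathbb N_0}
\frac{\nu_k(e^{-t})\,\mathbf 1\{V_k(e^{-t})\le e^{-i}\}}
{\hat c_k\,e^{-i}\,\m[\sigma|k]\,(1+k+t+i)^4}
\end{align*}
has finite integral, so it is finite for almost every table and $\sigma$.
Consider the term with $i=\lfloor-\log V_k(e^{-t})\rfloor=O(k+t)$.
By~\eqref{eq:linPhi} and regularity, $\alpha_a=e^{-\lambda_ak+o(k)}$. Together
with~\eqref{eq:smb}, this gives, for every $\gamma\in(0,h/2)$,
\begin{align*}
\nu_k(e^{-t})\le Ce^{-f(k)+\gamma(k+t)},\qquad
f(k):=hk+\sum_{a\le b}\big(t-(\lambda_a+\lambda_b)k\big)_+ .
\end{align*}
The left side of~\eqref{eq:mass} equals $\sum_{k\ge T}\nu_k(e^{-t})$, because
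$\m\{\sigma\}=0$. As $f(k)\ge hk$, one has
$-f(k)+\gamma k\le-(1-2\gamma/h)f(k)-\gamma k$. So the sum is at most
\begin{align*}
C\exp\big(-(1-2\gamma/h)(hT+\Psi(T,t))+\gamma t\big).
\end{align*}
In view of $\Psi(T,t)\le Nt$ and~\eqref{eq:smb}, this is~\eqref{eq:mass} with
$\gamma$ replaced by a fixed multiple of $\gamma$.
\end{proof}

\section{Horizon length, terminal penalties, and dimension}\label{sec:main}

The estimate in the opposite direction does not need transversality.

\begin{lemma}\label{lem:cover}
Given a regular table and $p\in(0,1)$, there is a set $\Sigma_p$ with
$\m(\Sigma_p)\ge p$ such that the following holds for every fixed $C_0$, as
$t\to\infty$. Uniformly over $j,T\le C_0t$ and words $w$ of length $j+T$, the set
$\Sigma_p\cap[w]$ splits into at most $e^{\Psi(T,t)+o(t)}$ measurable classes, on
each of which the range of $P_j$ has diameter at most $e^{-t}$. For fixed
$\gamma>0$ and large $t$, one class suffices for all $j\le C_0t$ and all
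$T\ge(1+\gamma)t/(2\lambda_1)$.
\end{lemma}

\begin{proof}
By Egorov's theorem, choose $\Sigma_p$ on which~\eqref{eq:smb}
and~\eqref{eq:osel} hold uniformly. Let $k$ attain the minimum
in~\eqref{eq:Psi}. Then $k\le T+Nt/h=O(t)$. By~\eqref{eq:smb}, at most
$e^{h(k-T)+o(t)}$ extensions of $w$ to length $j+k$ meet $\Sigma_p$. Fix one,
and apply Lemma~\ref{lem:lin} to the steps $j,\dots,j+k-1$. The values of $P_j$
lie in a translate of $\Phi'\mathcal B\Phi$, where $\mathcal B$ is a fixed ball.
By~\eqref{eq:linPhi}, the singular values of $\Phi$ are within constant factors
of those of $\Xi_{j+k}\Lambda^k\Xi_j^{-1}$, so they are $e^{-\lambda_ak+o(t)}$.
By the singular value decomposition, $\Phi'\mathcal B\Phi$ lies in a rectangular
box with sides $e^{-(\lambda_a+\lambda_b)k+o(t)}$, $a\le b$. Cutting the box into
cells of diameter $e^{-t}$ gives the first claim. For the second, take
$k=\lceil(1+\gamma)t/(2\lambda_1)\rceil\le T$. Then $w$ determines the box, and
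its diameter is below $e^{-t}$ for large $t$.
\end{proof}

\begin{definition}
A \emph{scheme} with horizon $T\ge d$ and size $M$ assigns a list of at most $M$
stage policies to each time $j\in d\mathbb N_0$ and each word $\sigma|(j+T)$. It
\emph{achieves loss $\epsilon$} on $\sigma$ if one policy can be chosen from
each list along $\sigma$ so that, for all $\xi$, the closed-loop cost
in~\eqref{eq:lq} is at most $\xi'P_0(\sigma)\xi+\epsilon|\xi|^2$. The least size
of a scheme that achieves loss $\epsilon$ on a set of probability at least $p$
is denoted by $M(T,\epsilon,p)$.
\end{definition}

Thus $\log M$ measures the information about modes beyond the horizon that is
supplied at a stage. If $M=1$, the controller relies on its preview alone.

\begin{theorem}\label{thm:design}
Let Assumptions~\ref{asm:data} and~\ref{asm:modes} hold. For almost every table
in an admissible family, and every $p\in(0,1)$, as $\epsilon\to0$,
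\begin{align}\label{eq:design}
\log M(T,\epsilon,p)=\Psi\big(T,\tfrac12\log\tfrac1\epsilon\big)
+o\big(\log\tfrac1\epsilon\big),
\end{align}
uniformly in $T\ge d$, and
\begin{align}\label{eq:horizon}
\min\{T\ge d:M(T,\epsilon,p)=1\}=(1+o(1))\,\frac{\log(1/\epsilon)}{4\lambda_1}.
\end{align}
The upper bounds in~\eqref{eq:design} and~\eqref{eq:horizon} hold for every
regular table. They are attained with lists of receding-horizon policies, which
differ only in their terminal penalties.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Let $t$ be large, and let $C_0\ge1/\lambda_1$ be a constant
to be fixed. At a stage time $j\le C_0t$, choose one sequence $\omega$ from each
class in Lemma~\ref{lem:cover}, and list the receding-horizon policies with the
terminal penalties $P_{j+T}(\omega)$. At later times, and for words that miss
$\Sigma_p$, use the single penalty $\varrho I$.

Let $\sigma\in\Sigma_p$. At times $j\le C_0t$, choose the policy for the class of
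$\sigma$. By Lemma~\ref{lem:loss}(b), the cost $\mathsf c_j$ of that stage
satisfies
\begin{align}\label{eq:diss}
\mathsf c_j+x_{j+d}'P_{j+d}x_{j+d}\le x_j'P_jx_j+Ce^{-2t}|x_j|^2 .
\end{align}
Since $\mathsf c_j\ge x_j'Q_jx_j$, the state decays geometrically over these
stages, at a rate independent of $t$ and $C_0$. Hence $C_0$ can be fixed so that
$|x_j|^2\le e^{-2t}|\xi|^2$ at the first stage time after $C_0t$.

For the later stages, put
$X_j:=\Ric_j\circ\dots\circ\Ric_{j+T-1}(\varrho I)$. Monotonicity of the Riccati
operators and~\eqref{eq:deadbeat} give $X_j\preceq\varrho I$ and
$\mathsf c_j+x_{j+d}'X_{j+d}x_{j+d}\le x_j'X_jx_j$, as
in~\cite[Theorem~1]{SC2}. So these stages cost at most
$\varrho e^{-2t}|\xi|^2$ in total. Summing~\eqref{eq:diss} over the earlier stages
shows that the scheme achieves loss $Ce^{-2t}$ on $\Sigma_p$. With
$t=\frac12\log(C/\epsilon)$, Lemma~\ref{lem:cover} gives both upper bounds. In
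particular, for $T>t/\lambda_1$ both $\log M$ and $\Psi$ vanish.

\emph{Lower bounds.} It remains to treat $T=O(\log(1/\epsilon))$. Fix $\gamma>0$,
and a set $\Sigma'$ of probability at least $1-p/2$ on which~\eqref{eq:mass}
holds with a single constant. Suppose that a scheme of size $M$ achieves loss
$\epsilon$ with probability at least $p$. Whenever it does so, its first policy
has stage loss at most $\epsilon$, since the remaining cost is at least
$x_d'P_dx_d$.

Fix a word $w$ of length $T$ and one policy in its list at time zero. Consider
the sequences in $\Sigma'\cap[w]$ under which this policy has stage loss at most
$\epsilon$. By Lemma~\ref{lem:loss}(a), their values of $P_0$ are within
$e^{-t}:=C\sqrt\epsilon$ of each other. Applying~\eqref{eq:mass} at any one of
them bounds their total probability. Summation over policies and words gives
\begin{align*}
p/2\le CM\,e^{-\Psi(T,t)+\gamma(T+t)} .
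\end{align*}
As $\gamma$ is arbitrary, \eqref{eq:design} follows. Finally,
$\Psi(T,t)\ge\min\{1,h/(2\lambda_1)\}(t-2\lambda_1T)$. So $M=1$ forces
$2\lambda_1T\ge t-o(t)$, which completes the proof of~\eqref{eq:horizon}.
\end{proof}

\begin{remark}
The lower bounds use only the first stage, where the policy is an arbitrary map
of $\xi$. So they also apply to non-linear controllers with memory. The
minimizer $k$ in~\eqref{eq:Psi} describes an optimal list: specify $k-T$ further
modes exactly, and then quantize those components of the cost-to-go that have
not yet been contracted below $e^{-t}$.
\end{remark}

Given a regular table, let $\mu$ be the law of $P_0(\sigma)$ under $\m$, and let
\begin{align}\label{eq:D}
D:=\lim_{t\to\infty}\frac{\Psi(0,t)}t
=\min_{y\ge0}\Big\{hy+\sum_{a\le b}\big(1-(\lambda_a+\lambda_b)y\big)_+\Big\}.
\end{align}
List the sums $\lambda_a+\lambda_b$, $a\le b$, as $\chi_1\le\dots\le\chi_N$. Their
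total is $(n+1)\sum_a\lambda_a$. If $h$ is at least this total, then $D=N$.
Otherwise,
\begin{align*}
D=i+\frac{h-\chi_1-\dots-\chi_i}{\chi_{i+1}}<N,
\end{align*}
where $i\ge0$ is the largest index with $\chi_1+\dots+\chi_i\le h$. Let
$\mathcal B(X,r)$ be the closed ball in $\mathbb S$ with centre $X$ and radius
$r$.

\begin{theorem}\label{thm:dim}
Let Assumptions~\ref{asm:data} and~\ref{asm:modes} hold. For almost every table
in an admissible family:
\begin{enumerate}
\item[(a)] $\lim_{r\to0}\log\mu(\mathcal B(X,r))/\log r=D$ for $\mu$-almost every
$X$;
\item[(b)] $\mu$ is singular with respect to Lebesgue measure on $\mathbb S$ if
$h<(n+1)\sum_a\lambda_a$;
\item[(c)] $\mu$ is absolutely continuous if $h>(n+1)\sum_a\lambda_a$.
\end{enumerate}
Part (b) and the upper bound in (a) hold for every regular table.
\end{theorem}

\begin{proof}
The lower bound in (a) is Lemma~\ref{lem:mass} with $T=0$. For the upper bound,
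apply Lemma~\ref{lem:cover} with $j=T=0$ and integer $t$. For fixed $\gamma>0$ and
large $t$, there are at most $e^{(D+\gamma)t}$ classes. Those of probability below
$e^{-(D+2\gamma)t}$ have total probability at most $e^{-\gamma t}$. By the
Borel--Cantelli lemma, almost every $\sigma\in\Sigma_p$ satisfies
$\mu(\mathcal B(P_0(\sigma),e^{-t}))\ge e^{-(D+2\gamma)t}$ for all large $t$. Let
$\gamma\to0$ and $p\to1$. If $D<N$, the same covers show that $P_0(\Sigma_p)$ is
Lebesgue null, which gives (b).

For (c), given $i\in\mathbb N$, let $\mathcal E_i$ be the set of pairs of a table
and a sequence $\sigma$ such that
\begin{align*}
\hat c_k\,\m[\sigma|k]\,|\det\Phi_{\sigma|k}|^{-(n+1)}\le i\,(k+1)^{-2}
\quad\text{for all }k .
\end{align*}
If $h>(n+1)\sum_a\lambda_a$, then the left side decays exponentially for almost
every $\sigma$, so the pair lies in some $\mathcal E_i$. Since
$V_k(r)\le r^N|\det\Phi_{\sigma|k}|^{-(n+1)}$, Lemma~\ref{lem:first} applies on
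$\mathcal E_i$ with $v=i\,r^N/((k+1)^2\hat c_k\m[\sigma|k])$. Summing over $k$ and
integrating over $\sigma$ gives
\begin{align*}
\iint_{\mathcal E_i}r^{-N}\mu(\mathcal B(P_0(\sigma),r))\,d\mathbb P\,d\m\le2i .
\end{align*}
By Fatou's lemma, for almost every table that satisfies the inequality in (c),
$\liminf_{r\to0}r^{-N}\mu(\mathcal B(X,r))$ is finite at $\mu$-almost every $X$.
A measure with this property is absolutely
continuous~\cite[Theorem~2.12]{Mat}.
\end{proof}

\begin{remark}
For a time-invariant table, the ergodic theorem gives
\begin{align*}
\sum_a\lambda_a=\int\big(\log\det(I+G_0P_1)-\log|\det A_0|\big)\,d\m ,
\end{align*}
so the threshold does not require the individual exponents. In this case $\mu$
is also the stationary law of the prediction error covariance of the dual Kalman
filter, driven by the time-reversed modes.
\end{remark}

\section{Example}\label{sec:ex}

Take the nominal data
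\begin{align*}
A=\frac18\begin{bmatrix}6&2\\1&3\end{bmatrix},\quad
B=\begin{bmatrix}1\\0\end{bmatrix},\quad
Q=\frac1{64}\begin{bmatrix}45&-9\\-9&53\end{bmatrix},\quad R=1 .
\end{align*}
The algebraic Riccati equation has the solution $I$, and the closed-loop poles
are $1/2$ and $1/4$. So Proposition~\ref{prop:per} applies with $\ell=1$. Let $s$
time-invariant modes near the nominal data be selected independently and with
equal probability. By the factorization~\eqref{eq:fact} below, as the
neighbourhood shrinks, $(\chi_1,\chi_2,\chi_3)$ tends to $(2,3,4)\log2$, uniformly
in $s$.

For almost every choice of modes in a small neighbourhood, the dimension of $\mu$
is therefore close to $1/2$ for $s=2$, to $4/3$ for $s=8$, and to $5/2$ for
$s=128$. The law is singular for $2\le s\le511$, and absolutely continuous for
$s\ge513$.

Let $s=128$ and $\epsilon=4^{-q}$, with $q$ large. Preview alone requires about
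$q/2$ modes, that is, $3.5q$ bits. Uniform quantization of the three entries of
the terminal penalty requires about $3q$ bits. For fixed $T$, the optimum is
about $2.5q$ bits. It specifies $q/4$ modes, and spends $q/2$ and $q/4$ bits on
the two least contracted components of the cost-to-go.

\section{Conclusion}\label{sec:con}

For almost all data in the admissible families, the entropy rate and the
closed-loop exponents determine the trade-off between horizon length and the
number of terminal penalties, and the dimension of the law of the cost-to-go.
The slowest contraction rate fixes the horizon when preview is the only
information. The full trade-off involves all $n(n+1)/2$ rates.

Three cases remain open. For time-invariant tables with widely separated modes,
or with nominal closed-loop spectral radius at least $1/\sqrt2$, only the upper
bounds and the singularity criterion are proved. The same is true for
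structured families in which all modes share one state weight, such as
packet-loss models. Absolute continuity at $h=(n+1)\sum_a\lambda_a$ is not
decided.

\appendix

\section{Proof of Lemma~\ref{lem:lin}}\label{app:lin}

Put $H_w:=(I+\tilde G\bar P)^{-1}\tilde G$. With
$Z=\bar P^{1/2}\tilde G\bar P^{1/2}\succeq0$, one has
$\bar P^{1/2}H_w\bar P^{1/2}=(I+Z)^{-1}Z$, so $0\preceq H_w\preceq\bar P^{-1}$. The
factorization $I+\tilde GX=(I+\tilde G\bar P)(I+H_wE)$ and~\eqref{eq:lift}
give~\eqref{eq:linPhi}. Whenever the inverses exist,
\begin{align}\label{eq:res}
X(I+GX)^{-1}-Y(I+GY)^{-1}=(I+YG)^{-1}(X-Y)(I+GX)^{-1}.
\end{align}
With $G=\tilde G$ and $Y=\bar P$, this gives
$\Ric_w(X)-\Ric_w(\bar P)=\Phi_w'E\,\Phi_w(X)$, which is~\eqref{eq:lin}.

Now let $H$ be any matrix with $0\preceq H\preceq\bar P^{-1}$, and let
$X\in\mathcal K$. Then
\begin{align*}
\det(I+HE)=\det\big((I-H^{1/2}\bar PH^{1/2})+H^{1/2}XH^{1/2}\big).
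\end{align*}
Both summands are positive semi-definite. A vector in the kernel of the second
is annihilated by $H^{1/2}$, so the first leaves it unchanged. Hence the
determinant is positive. The pairs $(H,X)$ form a compact set, so
$(I+HE)^{\pm1}$ is bounded on it. Applying~\eqref{eq:res} with $G=H_w$ to two
values of $E$ shows that $\psi_w$ is uniformly bi-Lipschitz. \qed

\section{Proof of Proposition~\ref{prop:tv}(b)}\label{app:van}

Apply~\eqref{eq:osel} to the unperturbed table, and put
$y_k:=\log(\|\Xi_{k+1}^{-1}\|\|\Xi_k\|)$. Almost surely, $y_k/k\to0$. Choose
$k_1<k_2<\cdots$ such that $\sup_{k\ge k_i}y_k/k>1/i$ has probability at most
$2^{-i}$. Let $g_k$ be the running maximum of the sequence that equals $k/i$ for
$k_i\le k<k_{i+1}$, and zero for $k<k_1$. Then $g_k=o(k)$ is deterministic and
non-decreasing, and almost surely $y_k\le g_k$ for all large $k$. Set
$\delta_k:=\delta e^{-g_k}(k+1)^{-2}$, with $\delta>0$ as small as desired.

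From time $k$ on, the perturbation changes every stage cost by a factor
$1+O(\delta_k)$. So it changes $P_k$ and $F_k$ by $O(\delta_k)$. Since
$\Xi_{k+1}^{-1}F_k\Xi_k=\Lambda$, the perturbed closed-loop matrices $F_k^\delta$
satisfy $\Lambda_k:=\Xi_{k+1}^{-1}F_k^\delta\Xi_k\to\Lambda$.

Fix an exterior power of $\Lambda$, and let $\kappa$ be its largest eigenvalue. The
same power of $\Lambda_k$ has norm $\kappa+o(1)$. For large $k$, it preserves the
cone of vectors whose component in the top eigenspace is at least as long as the
orthogonal component. On that cone, it multiplies the length of the top
component by at least $\kappa-o(1)$. All factors are non-singular, so the power of
$\Lambda_{k-1}\cdots\Lambda_0$ has norm $\kappa^ke^{o(k)}$. The factors
$\Xi_k^{\pm1}$ do not affect these rates, and the claim follows. \qed

\section{Proof of Proposition~\ref{prop:per}}\label{app:per}

Let $\bar P$ be the nominal Riccati solution. Definition~\ref{def:trans} is
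invariant under a fixed change of state coordinates. So assume that
\begin{align*}
\bar F=\textstyle\bigoplus_a r_aO_a,\qquad 1>r_1>r_2>\dots>0,
\end{align*}
where each $O_a$ is $\pm1$ or a planar rotation. Let $q$ be the number of planar
blocks. Close to the nominal data, Assumption~\ref{asm:data} holds with $d=n$, by
continuity.

\emph{Parameters.} For each of the $\ell s$ entries of a periodic table, put
\begin{align*}
\hat A:=(I+G\bar P)^{-1}A,\qquad \hat G:=(I+G\bar P)^{-1}G,\qquad
\hat Q:=\Ric(\bar P)-\bar P .
\end{align*}
For fixed $(B,R)$, the map $(A,Q)\mapsto(\hat A,\hat Q)$ is a diffeomorphism with
Jacobian $\det(I+G\bar P)^{-n}$. Fix all $(B,R)$ within $\eta$ of their nominal
values. Let $\Theta$ be the convex set on which $\|\hat A-\bar F\|<\eta$ and
$\|\hat Q\|<\eta$ for every entry. It suffices to verify
Definition~\ref{def:trans} for Lebesgue measure on $\Theta$, uniformly in
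$(B,R)$, for one small $\eta>0$. Fubini's theorem then gives the result for any
$\mathcal U$ on which these inequalities hold. Below, the constants in $O(\cdot)$
depend only on the nominal data and $\ell$.

Fix $\sigma,\omega$ that first differ at time $k$, and let $w=\sigma|k$. A dot
denotes the derivative on $\Theta$ in a direction
$(Z,\phi)\in\mathbb S\times\mathbb R^q$, which acts as follows.
\begin{itemize}
\item The matrix $\hat Q$ with phase $k\bmod\ell$ and mode $\sigma_k$ moves in the
direction $Z$. The other matrices $\hat Q$ are fixed.
\item Every $\hat A$ moves in the direction $\Omega\bar F$. Here $\Omega$ is block
diagonal, and equals zero on the scalar blocks and $\phi_aJ$ on the planar block
$a$, where $J$ is rotation by $\pi/2$.
\end{itemize}
Write $z:=\|Z\|$, $f:=\max_a|\phi_a|$, and $\zeta:=z+\eta f$.

\emph{Riccati solutions.} By Lemma~\ref{lem:lin} for a single step, any solution
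$\bar P+E_j$ of the recursion, and its closed-loop matrices, satisfy
\begin{align*}
E_j=\hat Q_j+\hat A_j'E_{j+1}(I+\hat G_jE_{j+1})^{-1}\hat A_j,\qquad
F_j=(I+\hat G_jE_{j+1})^{-1}\hat A_j .
\end{align*}
Since $\|\bar F\|=r_1<1$, for small $\eta$ the maps $E_{j+1}\mapsto E_j$ preserve a
ball of radius $O(\eta)$ about zero, and contract it uniformly. This ball
contains the infinite-horizon solutions for $\sigma$ and $\omega$. It also
contains the \emph{reference solution} along $w$, defined by $E_k=0$. By the
uniform contraction principle, these solutions are continuously differentiable
on $\Theta$. Differentiation gives
$\dot E_j=\dot{\hat Q}_j+\bar F'\dot E_{j+1}\bar F
+O(\eta f+\eta\|\dot E_{j+1}\|)$. Therefore
\begin{align}\label{eq:Edot}
\dot E_j=\sum_{i\ge0}(\bar F')^i\dot{\hat Q}_{j+i}\bar F^i+O(\eta(z+f))=O(\zeta),
\end{align}
where the sum stops at $j+i=k-1$ for the reference solution.

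From here on, $E_j$ without an argument and $F_j$ refer to the reference
solution. Then $\Phi_w=F_{k-1}\cdots F_0$, and
\begin{align}\label{eq:Fdot}
F_j=\bar F+O(\eta),\qquad \dot F_j=\Omega\bar F+O(\zeta).
\end{align}
Put $\Gamma_j:=(I+\hat G_jE_{j+1})^{-1}\hat G_j$. Let $X_j$ be the difference
between another solution along $w$ and the reference solution, with $X_k$
non-singular. The one-step form of~\eqref{eq:lin}, about $\bar P+E_{j+1}$, gives
$F_jX_j^{-1}F_j'=X_{j+1}^{-1}+\Gamma_j$. The $k$-step form gives
$\Phi_wX_0^{-1}\Phi_w'=X_k^{-1}+H_w$. Hence
\begin{align*}
H_w=\sum_{j<k}(F_{k-1}\cdots F_{j+1})\,\Gamma_j\,(F_{k-1}\cdots F_{j+1})' .
\end{align*}
The norms $\|F_j\|$ are uniformly below one, so
\begin{align}\label{eq:Hdot}
H_w=O(1),\qquad \dot H_w=O(z+f).
\end{align}

\emph{Separation of the blocks.} Starting from $L_0=I$, factor
$F_jL_j=L_{j+1}S_j$, where $L_{j+1}$ is block unit lower triangular and $S_j$ is
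block upper triangular. The map $(F_j,L_j)\mapsto L_{j+1}$ is smooth near
$(\bar F,I)$, and sends this point to $I$. Its derivative there is
\begin{align*}
(\dot F,\dot L)\mapsto\operatorname{low}(\dot F)\bar F^{-1}+\bar F\dot L\bar F^{-1},
\end{align*}
where $\operatorname{low}$ is the strictly block lower triangular part. The second
term contracts the Frobenius norm, since it scales the block $(a,b)$ by
$r_a/r_b<1$ for $a>b$. Also $\operatorname{low}(\Omega\bar F)=0$. At distance
$O(\eta)$ from $(\bar F,I)$, the derivative changes by $O(\eta)$. So for small
$\eta$, induction on $j$ and~\eqref{eq:Fdot} give
\begin{align}\label{eq:LS}
L_j=I+O(\eta),\quad \dot L_j=O(\zeta),\quad
S_j=\bar F+O(\eta),\quad \dot S_j=\Omega\bar F+O(\zeta).
\end{align}

Write $S_j=D_j(I+N_j)$, with $D_j$ block diagonal and $N_j$ strictly block upper
triangular, and put $\Pi_j:=D_{j-1}\cdots D_0$. Then
\begin{align}\label{eq:fact}
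\Phi_w=L_k\Pi_kW_k,\qquad W_0=I,\quad W_{j+1}=(I+\Pi_j^{-1}N_j\Pi_j)W_j .
\end{align}
For $a<b$, the block $(a,b)$ of $\Pi_j^{-1}N_j\Pi_j$ has norm at most
$O(\eta)(r_b/r_a+O(\eta))^j$. These bounds are summable, so $W_k^{\pm1}$ is
bounded.

\emph{The frames.} In each planar block $a$, select one of the two columns. There
are $2^q\le n!$ selections. Let $\vartheta_{j,a}\in\mathbb R$ be the polar angle of
the selected column of that block of $\Pi_j$. Take the branch whose increments in
$j$ are within $O(\eta)$ of the angle of $O_a$. It is smooth on $\Theta$, and
$|\vartheta_{k,a}|\le C(k+1)$. Put $\vartheta:=(\vartheta_{k,a})_a$. Let
$\mathsf O(\vartheta)$ be block diagonal, equal to rotation by $\vartheta_{k,a}$ on
the planar blocks and to $1$ on the others, and define
\begin{align*}
U:=L_k\mathsf O(\vartheta),\qquad Y:=L_k'\Delta L_k .
\end{align*}
If the longer column is selected in every block, then QR factorization with
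column pivoting of the blocks of $\Pi_k$, together with~\eqref{eq:fact}, gives
Definition~\ref{def:trans}(i). It remains to bound the density of
$U'\Delta U=\mathsf O(\vartheta)'Y\mathsf O(\vartheta)$ for each fixed selection.

\emph{Motion of $Y$.} The matrices $E_k(\sigma)$, $E_k(\omega)$ and $\Delta$ are
$O(\eta)$. By~\eqref{eq:Hdot} and~\eqref{eq:LS}, it follows that
$\dot Y=\dot E_k(\sigma)-\dot E_k(\omega)+O(\eta(z+f))$. The entry that moves with
$Z$ is used at time $k$ by $\sigma$ but not by $\omega$. Afterwards, it can be used
only at the times $k+i\ell$. So by~\eqref{eq:Edot},
\begin{align}\label{eq:Ydot}
\dot Y=Z+\sum_{i\ge1}e_i(\bar F')^{i\ell}Z\bar F^{i\ell}+O(\eta(z+f)),
\qquad e_i\in\{-1,0,1\}.
\end{align}
The main term is the same at every point of $\Theta$. Its norm is at least
$\kappa z$, where $\kappa:=1-\rho/(1-\rho)>0$ by~\eqref{eq:half}. The threshold
$1/2$ enters here as it does in~\cite{Sol}.

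\emph{Motion of the angles.} This step uses the monotonicity of projective actions
under rotation, as in~\cite{AK}. Let $D_{j,a}$ be a planar block of $D_j$. It has
positive determinant, so it acts on angles by an increasing map.
By~\eqref{eq:LS}, $\dot D_{j,a}D_{j,a}^{-1}=\phi_aJ+O(\zeta)$. Therefore
\begin{align}\label{eq:thetadot}
\dot\vartheta_{j+1,a}=g_{j,a}\,\dot\vartheta_{j,a}+\phi_a+O(\zeta),
\qquad g_{j,a}>0,\quad \dot\vartheta_{0,a}=0 .
\end{align}
Products of the $g_{j,a}$ are not controlled, but only their sign is needed.

\emph{The density bound.} Let $k\ge1$, and take two points of $\Theta$ that differ
by a direction $(Z,\phi)$. The segment between them lies in $\Theta$. Fix $c>0$ so
that the error term in~\eqref{eq:thetadot} is at most $f/2$ whenever $z\le cf$ and
$\eta\le c$. There are two cases.

If $z\le cf$, choose $a$ with $|\phi_a|=f$. Every forcing term
in~\eqref{eq:thetadot} has the sign of $\phi_a$, and modulus at least $f/2$. The
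same is then true of $\dot\vartheta_{k,a}$ along the whole segment. So the two
values of $\vartheta_{k,a}$ differ by at least $f/2$.

If $z>cf$, then for $\eta$ small the error term in~\eqref{eq:Ydot} is at most
$\kappa z/2$. So the two values of $Y$ differ by at least $\kappa z/2$.

Thus, on each slice of $\Theta$ parallel to these $N+q$ directions, the map to
$(Y,\vartheta)\in\mathbb S\times\mathbb R^q$ is injective, with a uniformly Lipschitz
inverse. The image of Lebesgue measure on the slice therefore has a bounded
density. It is supported where $|\vartheta_{k,a}|\le C(k+1)$ for all $a$. For fixed
$\vartheta$, congruence by $\mathsf O(\vartheta)$ preserves Lebesgue measure on
$\mathbb S$. Integrating over $\vartheta$, and then over the slices, shows that
$U'\Delta U$ has density at most $C(k+1)^q$.

If $k=0$ or $q=0$, the angles are constant or absent, and the second case with
$\phi=0$ gives a bounded density directly. This proves
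Definition~\ref{def:trans}(ii). \qed

\end{document}
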